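\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\textnormal{Tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\bm{\mathcal{Q}}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\tw}{\widetilde{\bm{w}}}
\newcommand{\tq}{\widetilde{\bm{q}}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

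\title{Exact First-Order Error of Regression over Adaptive Networks with Nonlinear Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work evaluates the steady-state error of a network that solves a regression problem with the ACTC (adapt-compress-then-combine) diffusion strategy. The characterization by Carpentiero, Matta and Sayed consists of a lower and an upper bound that differ already at first order in the step-size $\mu$. We replace these bounds by the {\em exact} first-order error of the compression operators in use. The operators can be nonlinear and discontinuous, provided that they commute with rescaling and that the data satisfy an excitation condition. The compression loss is then an expectation under the invariant law of a Markov chain that does not involve $\mu$. Under moment and smoothness conditions, the remainder improves from $O(\mu^{3/2})$ to $O(\mu^2)$. We also show that the errors are asymptotically Gaussian, and that their correlation coefficient is $1-O(\mu)$, rather than $1-O(\mu^{1/2})$, with an exact constant. A second result covers {\em every} unbiased operator with bounded relative variance when the data have smooth densities, and gives a closed formula whose relative error vanishes with $\mu$ and the stability parameter. Two counterexamples show that neither additional hypothesis of the first result can be deleted.
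\end{abstract}

\section{Introduction}
Networks of agents that learn from streaming data must exchange their estimates at every iteration~\cite{Sayed}, and in high dimension this exchange can dominate the cost of learning. A common remedy combines {\em randomized} compression, which encodes a vector without bias~\cite{QSGD,Wangni}, with {\em differential} compression, which encodes only what the neighbors do not already know~\cite{Choco}. The ACTC diffusion strategy of Carpentiero, Matta and Sayed~\cite{ACTC} applies both ideas with constant step-sizes over directed graphs.

The same authors examined its steady-state performance in linear regression. They proved~\cite[Th.~1]{Source} that, for sufficiently small step-size $\mu$ and stability parameter $\zeta$, the error $\tw_{k,i}$ of agent $k$ satisfies
\beq
\mu\Delta_s-O(\mu^{3/2})\le\liminf_{i\to\infty}\E\|\tw_{k,i}\|^2\le\limsup_{i\to\infty}\E\|\tw_{k,i}\|^2\le\mu(\Delta_s+\Delta_\omega)+O(\mu^{3/2}),
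\label{eq:old}
\eeq
and that the errors of any two agents have correlation coefficient $1-O(\mu^{1/2})$. Here $\mu\Delta_s$ is the error without compression, while $\Delta_\omega$ depends on a variance bound for the operators and on a constant that is left implicit. Both $\Delta_s$ and $\Delta_\omega$ are of order $\zeta$, so the gap in \eqref{eq:old} is of the same order as the error itself.

As observed in~\cite{Source}, a variance bound alone cannot close this gap. Our aim is therefore to find the error of a {\em given} operator. The obstacle is a feedback loop. The input of each compressor is a gradient step plus the disagreement with the neighbors. Both are of order $\mu$, and the disagreement is built from past compressor outputs. For a quantizer, the error covariance is not a quadratic function of the input. Hence the second-moment recursions do not close, and the entire distribution of the disagreement matters.

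The closest operator-specific analysis that we know is that of Philippenko and Dieuleveut~\cite{PD}. They showed that the error of averaged least-mean-squares with a central server is governed by the covariance of the compressed gradient noise, so that operators with the same variance bound can perform differently. With a server there is no disagreement, and the above loop is absent. For decentralized strategies, the works~\cite{Nassif1,Gan} give upper bounds for subspace-constrained and tracking problems, and~\cite{Nassif2} moves the compression loss to higher order by adding error feedback to the algorithm.

Our analysis treats the iterates as a Markov chain, as done for uncompressed stochastic gradient algorithms in~\cite{DDB,Merad} and for their decentralized version in~\cite{Versini}. We use the Poisson-equation method for state-dependent Markov noise~\cite{BMP}; see~\cite{AG} for step-size expansions when this noise has finitely many states. That method presupposes an ergodic noise process, which depends regularly on the slow variable. The main task here is to establish these two facts for the disagreement, without assuming that the compressors are continuous.

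The contributions can be summarized as follows.
\begin{itemize}
\item For scale-equivariant operators and sufficiently rich data, we prove that the steady-state mean-square-error (MSE) exists and we identify its first-order term. We also obtain the first-order term of the correlation coefficient and the limiting distribution (Theorem~\ref{th:main}). The hypotheses cover the data and the operators of all the experiments in~\cite{Source}.
\item We give a closed formula for the MSE with relative error $O(\mu+\zeta)$. It holds uniformly over the whole operator class of~\cite{Source} when the data have smooth densities. For the usual quantizers and sparsifiers it holds without any density, with relative error $O(\mu+\sqrt\zeta)$ (Theorem~\ref{th:closed}).
\item We evaluate the loss of the randomized quantizer. We also show that, under the hypotheses of~\cite{Source} alone, the first-order error can oscillate with $\mu$ or depend on the initialization.
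\end{itemize}

{\bf Notation}. Random quantities are in boldface. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. Omitting the agent index means stacking over the agents, and $[y]_k$ or $y_k$ is the $k$-th block of a stacked vector. A measure {\em dominates} another one if it is at least a positive multiple of it. A density $g$ is called {\em smooth} if it is twice continuously differentiable and $\int(1+\|x\|^3)(g+\|\nabla g\|+\|\nabla^2g\|)\,dx<\infty$. The letters $K$ and $c$ denote positive constants that can change from line to line.

\section{Background}
There are $N\ge2$ agents. At time $i$, agent $k$ observes a regressor $\bu_{k,i}\in\R^M$ and a response
\beq
\bm{d}_{k,i}=\bu_{k,i}^\top w^o+\bv_{k,i},
\eeq
where $w^o$ is unknown. The data are i.i.d.\ over time and independent across agents. The noise $\bv_{k,i}$ is independent of the regressors, with zero mean and variance $\sigma_{v,k}^2\in(0,\infty)$. We set $R_{u,k}=\E[\bu_{k,i}\bu_{k,i}^\top]$ and assume $\E\|\bu_{k,i}\|^4<\infty$, so that the gradient noise has finite variance. The time index is dropped when only the distribution matters.

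\subsection{The ACTC Diffusion Strategy}
Given step-sizes $\mu_k=\alpha_k\mu$, with fixed $\alpha_k\in(0,1]$, and a parameter $\zeta\in(0,1)$, the strategy is
\begin{subequations}\label{eq:actc}
\begin{align}
\bm{\psi}_{k,i}&=\bm{w}_{k,i-1}+2\mu_k\bu_{k,i}(\bm{d}_{k,i}-\bu_{k,i}^\top\bm{w}_{k,i-1}),\\
\bm{q}_{k,i}&=\bm{q}_{k,i-1}+\zeta\,\bQ_k(\bm{\psi}_{k,i}-\bm{q}_{k,i-1}),\\
\bm{w}_{k,i}&=\textstyle\sum_{\ell}a_{\ell k}\bm{q}_{\ell,i}.
\end{align}
\end{subequations}
The initial state $\bm{q}_0$ has finite second moment and is independent of the subsequent randomness. We write $\tw_{k,i}=\bm{w}_{k,i}-w^o$ and $\tq_{k,i}=\bm{q}_{k,i}-w^o$.

\begin{assumption}[{\bf Network and identifiability}]\label{as:net}
The matrix $A=[a_{\ell k}]$ is nonnegative, left-stochastic and primitive, with Perron vector $\pi$ normalized by $A\pi=\pi$ and $\sum_k\pi_k=1$. The matrix $G\triangleq2\sum_k\alpha_k\pi_kR_{u,k}$ has smallest eigenvalue $\nu>0$.\hfill$\square$
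\end{assumption}

\subsection{Compression Operators}
\begin{assumption}[{\bf Unbiased compression}]\label{as:comp}
Each $\bQ_k$ is described by a measurable probability kernel, with
\beq
\E\,\bQ_k(x)=x,\qquad \E\|\bQ_k(x)-x\|^2\le\omega_k\|x\|^2.
\eeq
Given the current inputs, the outputs are drawn independently of each other and of the past.\hfill$\square$
\end{assumption}
Assumptions~\ref{as:net} and~\ref{as:comp} hold in the setting of~\cite{Source}. We denote the stacked operator by $\cQ$, and the error covariance by
\beq
C_k(x)\triangleq\E\big[(\bQ_k(x)-x)(\bQ_k(x)-x)^\top\big].
\eeq
Three attributes of an operator will be relevant. It is {\em scale-equivariant} if $\bQ_k(tx)$ and $t\bQ_k(x)$ have the same law for all $t>0$. It is a {\em gain-shape quantizer} if, for $x\ne0$, it outputs $\|x\|\theta_j$ with probability $\beta_j(x/\|x\|)$, for finitely many codewords $\theta_j$ and continuous functions $\beta_j$. It has {\em Lipschitz covariance} if
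\beq
\|C_k(x)-C_k(x')\|\le K(\|x\|+\|x'\|)\,\|x-x'\|.
\label{eq:lip}
\eeq

\begin{example}[{\bf Randomized quantizer}~\cite{QSGD}]\label{ex:q}\normalfont
For an integer $L\ge1$, each number $Lx_m/\|x\|$ is rounded to an adjacent integer, independently and without bias, and the result is multiplied by $\|x\|/L$. This is a gain-shape quantizer, in which the codeword $j/L$, with $j\in\mathbb{Z}^M$, has probability $\prod_m(1-|Lx_m/\|x\|-j_m|)_+$. Its covariance is
\beq
C(x)=\frac{\|x\|^2}{L^2}\,\textnormal{diag}\Big\{\phi\Big(\frac{Lx_m}{\|x\|}\Big)\Big\}_{m=1}^M,\qquad \phi(t)=(t-\lfloor t\rfloor)(\lceil t\rceil-t).
\label{eq:Cq}
\eeq
This function is homogeneous of degree two and Lipschitz on the unit sphere, so \eqref{eq:lip} holds. The parameter used in~\cite{Source} is $\omega=\min\{M/L^2,\sqrt M/L\}$.\hfill$\square$
\end{example}

\begin{example}[{\bf Randomized sparsifier}]\label{ex:s}\normalfont
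The operator keeps $S$ entries chosen uniformly at random, multiplies them by $M/S$, and sets the others to zero. It is scale-equivariant. The entries of $C(x)$ are quadratic forms, so \eqref{eq:lip} holds.\hfill$\square$
\end{example}

\begin{assumption}[{\bf Scale equivariance and excitation}]\label{as:exc}
For each $k$, the operator $\bQ_k$ is scale-equivariant, the noise $\bv_k$ has a density $p_k$ that is bounded away from zero on bounded intervals, and at least one of the following conditions holds:
\begin{itemize}
\item[(a)] the law of $\bu_k$ dominates Lebesgue measure on some ball centered at the origin;
\item[(b)] $\bQ_k$ is a gain-shape quantizer and $R_{u,k}+\E\,C_k(\bu_k)$ is nonsingular.\hfill$\square$
\end{itemize}
\end{assumption}
Condition (a) puts no further restriction on the operator. Condition (b) allows discrete regressors, and even a singular $R_{u,k}$ if the quantization error fills the missing directions. The next assumption serves only to sharpen the remainder terms.

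\begin{assumption}[{\bf Higher-order regularity}]\label{as:reg}
For each $k$, the density $p_k$ is smooth, $\E\,\bv_k^4<\infty$, $\E\|\bu_k\|^8<\infty$, and $\E\|\bQ_k(x)\|^4\le K\|x\|^4$.\hfill$\square$
\end{assumption}
Assumptions~\ref{as:comp}--\ref{as:reg} hold for Examples~\ref{ex:q} and~\ref{ex:s} with nondegenerate Gaussian data.

\subsection{Properties of the Disagreement Process}
Let
\beq
\cP=\pi^\top\otimes I_M,\qquad \cL=(A^\top-I_N)\otimes I_M,\qquad \mathbb{Y}=\{y\in\R^{MN}:\cP y=0\}.
\eeq
The range of $\cL$ is $\mathbb{Y}$, and by primitivity the restriction of $I+\cL$ to $\mathbb{Y}$ has spectral radius less than one. We write $\cL^{-1}$ for the inverse of $\cL$ on $\mathbb{Y}$, and set $\cZ=I+\cL^{-1}$. The {\em reference chain} is the Markov chain on $\mathbb{Y}$ given by
\beq
\bx^\star_{k,i}=\by^\star_{k,i-1}+2\alpha_k\bu_{k,i}\bv_{k,i},\qquad
\by^\star_i=\by^\star_{i-1}+\zeta\,\cL\,\cQ(\bx^\star_i).
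\label{eq:ref}
\eeq
For scale-equivariant operators, this is the recursion that the disagreement $(\bm{w}_i-\bm{q}_i)/\mu$ would follow if all stochastic gradients were evaluated at $w^o$. It retains the nonlinearity of the operators, but it does not contain $\mu$.

\begin{property}[{\bf Geometric ergodicity}]\label{pr:erg}
Under Assumptions~\ref{as:net}--\ref{as:exc}, for sufficiently small $\mu$ and $\zeta$, each of the chains $\by_i^\star$ and $\tq_i$ has a unique invariant law, and this law has finite second moment. For each chain, with kernel $\sP$, there are $K<\infty$ and $\rho<1$ such that
\beq
|\sP^jf(x)-\bar f|\le K\rho^j(1+\|x\|^2)
\label{eq:geo}
\eeq
for all measurable $f$ with $|f(x)|\le1+\|x\|^2$, where $\bar f$ is the invariant mean of $f$. The constants for the reference chain do not depend on $\mu$.
\end{property}
\begin{IEEEproof}
See Appendix~\ref{app:erg}.
\end{IEEEproof}

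\section{Exact Learning Performance of the ACTC Strategy}
Let $(\by^\star,\bx^\star)$ have the stationary law of $(\by^\star_{i-1},\bx^\star_i)$. The gradient noise and the compression error enter through the matrices
\beq
\bar R_s\triangleq4\sum_{k=1}^N\alpha_k^2\pi_k^2\sigma_{v,k}^2R_{u,k},\qquad
\bar R_q\triangleq\sum_{k=1}^N\pi_k^2\,\E\,C_k(\bx_k^\star).
\eeq
Let $\Sigma$ solve $G\Sigma+\Sigma G=\bar R_s+\bar R_q$, and define
\beq
\Delta_s\triangleq\frac\zeta2\Tr[G^{-1}\bar R_s],\qquad
\Delta_Q\triangleq\frac\zeta2\Tr[G^{-1}\bar R_q],\qquad
\gamma_{\ell k}\triangleq\E\big\|[\cZ\by^\star]_\ell-[\cZ\by^\star]_k\big\|^2.
\eeq
The quantity $\Delta_s>0$ is the one in \eqref{eq:old}, and $\zeta\,\Tr[\Sigma]=\Delta_s+\Delta_Q$.

\begin{theorem}[{\bf Exact steady-state performance}]\label{th:main}
Let Assumptions~\ref{as:net}--\ref{as:exc} hold, and fix a sufficiently small $\zeta$. For sufficiently small $\mu$ the following limits exist and do not depend on the initialization. For all $\ell$ and $k$, as $\mu\to0$,
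\begin{align}
\lim_{i\to\infty}\E[\tw_{\ell,i}\tw_{k,i}^\top]&=\mu\,\zeta\,\Sigma+o(\mu),\label{eq:cov}\\
\mathscr{E}_k\triangleq\lim_{i\to\infty}\E\|\tw_{k,i}\|^2&=\mu\,(\Delta_s+\Delta_Q)+o(\mu),\label{eq:mse}\\
\lim_{i\to\infty}\frac{\E\,\tw_{\ell,i}^\top\tw_{k,i}}{\sqrt{\E\|\tw_{\ell,i}\|^2\,\E\|\tw_{k,i}\|^2}}&=1-\frac{\mu\,\gamma_{\ell k}}{2(\Delta_s+\Delta_Q)}+o(\mu).\label{eq:corr}
\end{align}
We have $\gamma_{\ell k}>0$ if, and only if, columns $\ell$ and $k$ of $A$ differ. Under the invariant law,
\beq
\tw_k/\sqrt{\mu\zeta}\ \longrightarrow\ \mathcal{N}(0,\Sigma)\quad\textnormal{in distribution}.
\label{eq:clt}
\eeq
If Assumption~\ref{as:reg} also holds, then for sufficiently small $\zeta$ the remainders in \eqref{eq:cov}--\eqref{eq:corr} are $O(\mu^2)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}, which builds on Appendix~\ref{app:rec}.
\end{IEEEproof}

The second result dispenses with Assumptions~\ref{as:exc} and~\ref{as:reg}, and with the invariant law, at the price of an error of higher order in $\zeta$. Let
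\beq
\Delta_Q^0(\mu)\triangleq\frac{\zeta}{2\mu^2}\sum_{k=1}^N\pi_k^2\,\Tr\big[G^{-1}\,\E\,C_k(2\mu_k\bu_k\bv_k)\big].
\eeq

\begin{theorem}[{\bf Closed formula}]\label{th:closed}
Let Assumptions~\ref{as:net} and~\ref{as:comp} hold. Suppose that, for each $k$, either (i) $\bu_k$ and $\bv_k$ have smooth densities, or (ii) $\bQ_k$ has Lipschitz covariance. Then, for sufficiently small $\mu$ and $\zeta$ and for every agent,
\beq
\limsup_{i\to\infty}\Big|\E\|\tw_{k,i}\|^2-\mu\big(\Delta_s+\Delta_Q^0(\mu)\big)\Big|\le K\mu\zeta\,(\mu+\sqrt\zeta).
\label{eq:closed}
\eeq
If (i) holds for all agents, $\sqrt\zeta$ can be replaced by $\zeta$. The constant $K$ does not depend on $\mu$, $\zeta$ or the initialization. Both $K$ and the admissible range of $(\mu,\zeta)$ depend on the operators only through $\{\omega_k\}$ and, in case (ii), the constant in \eqref{eq:lip}.
\end{theorem}
\begin{IEEEproof}
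See Appendix~\ref{app:closed}.
\end{IEEEproof}

\subsection{Comments on Theorems~\ref{th:main} and~\ref{th:closed}}
{\em --- Compression loss}. With $d_k\triangleq\alpha_k^2\sigma_{v,k}^2\Tr[R_{u,k}]$, the upper bound in \eqref{eq:old} uses
\beq
\Delta_\omega=\frac{2\zeta}{\nu}\sum_{k=1}^N\pi_k^2\,\omega_k\,d_k+\frac{c_0\,\zeta^2}{2\nu},
\label{eq:Domega}
\eeq
where $c_0$ is the implicit constant. Thus \eqref{eq:old} locates the loss in the interval $[0,\Delta_\omega]$, whereas \eqref{eq:mse} determines it. In general $\Delta_Q$ is not available in closed form. It can be evaluated by running \eqref{eq:ref}, which converges at a geometric rate that does not deteriorate as $\mu\to0$.

{\em --- Small stability parameter}. Since $\Delta_s$ is proportional to $\zeta$, the relative error in \eqref{eq:closed} vanishes as $\mu$ and $\zeta$ go to zero in any manner. In Examples~\ref{ex:q} and~\ref{ex:s} we have $C_k(tx)=t^2C_k(x)$ for all real $t$, which gives
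\beq
\Delta_s+\Delta_Q^0=2\zeta\sum_{k=1}^N\alpha_k^2\pi_k^2\sigma_{v,k}^2\,\Tr\Big[G^{-1}\,\E\big[\bQ_k(\bu_k)\bQ_k(\bu_k)^\top\big]\Big].
\eeq
The correlation matrix of the compressed regressors is the quantity identified in~\cite{PD} for the server-based problem. The difference $\Delta_Q-\Delta_Q^0$ is the contribution of the network feedback loop.

{\em --- Scope}. As in~\cite{Source}, the parameter $\zeta$ must be small enough. We do not optimize its admissible range, nor do we claim that it coincides with the range in~\cite{ACTC}. Both theorems have hypotheses that are absent from \eqref{eq:old}, and Sec.~\ref{sec:counter} shows that some such hypotheses are unavoidable.

\section{Illustrative Examples}
\subsection{Loss of the Randomized Quantizer}
Let all agents use Example~\ref{ex:q} with the same $L$, and let $M\ge2$. For zero-mean white Gaussian regressors, \eqref{eq:Cq} gives
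\beq
\Delta_Q^0=\omega_{\rm eff}\,\Delta_s,\qquad \omega_{\rm eff}=\frac{M}{L^2}\,\E\,\phi(L\bm{s}_1),
\eeq
where $\bm{s}_1$ is one coordinate of a uniform point on the unit sphere. The first term in \eqref{eq:Domega} is instead $\omega\Delta_s$. For $L=1$ we have $\omega_{\rm eff}=M\,\E|\bm{s}_1|-1$. In the dimension $M=30$ considered in~\cite{Source}, this is about $3.41$, against $\omega\approx5.48$.

At high resolution the exact loss becomes explicit for fixed $\zeta$. Suppose that Assumption~\ref{as:exc} holds with (a), and that the regressors have densities. With $B=(1-\zeta)I_N+\zeta A^\top$,
\beq
\lim_{L\to\infty}L^2\Delta_Q=\frac\zeta3\Tr[G^{-1}]\sum_{k=1}^N\pi_k^2(d_k+d_k'),\qquad
d_k'\triangleq\zeta^2\sum_{\ell=1}^Nd_\ell\sum_{j\ge0}\big[B^j(A^\top-I_N)\big]_{k\ell}^2.
\label{eq:hr}
\eeq
To prove this, note that $\omega\le M$, and that case (a) puts no restriction on $\zeta$ in the minorization of Appendix~\ref{app:erg}. Hence the range of $\zeta$ and the bound on $\E\|\by^\star\|^2$ are uniform in $L$. Recursion \eqref{eq:ref} is a stable linear system on $\mathbb{Y}$, driven by the gradient noise and by a compression error with second moment $O(L^{-2})$. Therefore $\by^\star$ approaches in mean square the stationary solution without compression. The corresponding input $\bx_k^{\rm lin}$ has $\E\|\bx_k^{\rm lin}\|^2=4(d_k+d_k')$.

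Since the independent summand $2\alpha_k\bu_k\bv_k$ has a density, the density of $\bx_k^\star$ converges in $L^1$ to that of $\bx_k^{\rm lin}$. The second moments converge, so by Scheff\'e's lemma the same holds with weight $\|x\|^2$. As $L^2\|C(x)\|\le\|x\|^2$, we may replace $\bx_k^\star$ by $\bx_k^{\rm lin}$ in $L^2\E\,C(\bx_k^\star)$. The ratio $x_m/\|x\|$ has a density under the weighted law of $\bx_k^{\rm lin}$. By Fej\'er's lemma on periodic functions, $\phi$ can then be replaced in the limit by its average $1/6$, which gives \eqref{eq:hr}.

Here $d_k'=O(\zeta)$. To leading order in $\zeta$, the bound \eqref{eq:Domega} thus exceeds the true high-resolution loss by the factor $6M/(\nu\Tr[G^{-1}])\ge6$.

\subsection{Role of the Additional Hypotheses}\label{sec:counter}
In both examples $\bm{b}$ is a uniform random sign, drawn afresh at each use, and Assumption~\ref{as:comp} holds with $\omega_k=1$.

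\subsubsection{Without scale equivariance}
Take nondegenerate Gaussian data and, for $x\neq0$,
\beq
\bQ_k(x)=\big(1+\bm{b}\,a(\|x\|)\big)x,\qquad a(r)=\sin\log\log(e+1/r).
\eeq
For each $r>0$ we have $a(\mu r)-a(\mu)\to0$ as $\mu\to0$. Dominated convergence gives $\Delta_Q^0(\mu)=(a(\mu)^2+o(1))\Delta_s$. By Theorem~\ref{th:closed}, the steady-state MSE divided by $\mu\Delta_s$ lies within $K\zeta+o(1)$ of $1+a(\mu)^2$. For small $\zeta$ it has no limit as $\mu\to0$.

\subsubsection{Without excitation}
Let $N=M=2$, $a_{\ell k}=1/2$, $\alpha_k=1$ and $w^o=0$, and let $\mu$ and $\zeta$ be small rational numbers. Let $\bu_k$ be uniform on the two coordinate vectors, and $\bv_k$ uniform on $\{\pm1\}$. Set $\bQ_k(x)=x$ if $x$ is a real multiple of a rational vector, and $\bQ_k(x)=(1+\bm{b})x$ otherwise. This operator is scale-equivariant.

If $\bm{q}_0=0$, all iterates are rational and no compression error occurs. If $\bm{q}_0$ has a density, so does every $\bm{q}_i$, by induction. Indeed, given the current data, each compressor input is a surjective affine function of $\bm{q}_{i-1}$, so it almost surely avoids the countably many rational lines. Given also the signs, $\bm{q}_i$ is then an affine function of $\bm{q}_{i-1}$ with invertible linear part $I+O(\zeta)$.

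The two runs therefore coincide with those of the operators $x$ and $(1+\bm{b})x$, whose covariances are $0$ and $xx^\top$. By Theorem~\ref{th:closed}, their errors are $\mu\Delta_s$ and $2\mu\Delta_s$, up to a relative error $O(\mu+\sqrt\zeta)$. Hence no first-order formula independent of the initialization can hold under Assumptions~\ref{as:net} and~\ref{as:comp} alone.

\section{Conclusion}
We determined the first-order steady-state error of ACTC regression for a given set of compression operators. The loss is the compression covariance averaged over the invariant law of the disagreement. Unbiasedness and scale equivariance, together with sufficiently rich data, make this law unique. For a small stability parameter, the loss reduces to an average over the gradient noise alone. Biased operators, non-quadratic risks, and the loss at fixed $\zeta$ for operators that are not scale-equivariant are left open.

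\appendices

\section{Useful Recursions}\label{app:rec}
Define
\beq
\bz_i=\cP\tq_i,\qquad \by_i=\mu^{-1}\cL\tq_i,\qquad \bn_{k,i}(w_k)=2\alpha_k\bu_{k,i}(\bv_{k,i}-\bu_{k,i}^\top w_k).
\eeq
The pair $(\bz_i,\by_i)$ determines the state, since
\beq
\tq_i=\mathds{1}_N\otimes\bz_i+\mu\cL^{-1}\by_i,\qquad \tw_i=\mathds{1}_N\otimes\bz_i+\mu\cZ\by_i.
\label{eq:coord}
\eeq
In terms of the scaled compressor input $\bx_i=\by_{i-1}+\bn_i(\tw_{i-1})$ and output $\bm{\xi}_i=\mu^{-1}\cQ(\mu\bx_i)$, recursion \eqref{eq:actc} reads
\beq
\by_i=\by_{i-1}+\zeta\cL\bm{\xi}_i,\qquad \bz_i=\bz_{i-1}+\mu\zeta\cP\bm{\xi}_i.
\label{eq:walk}
\eeq
Let $\cH=\textnormal{blkdiag}\{2\alpha_kR_{u,k}\}$. Given the past, $\bm{\xi}_i$ has mean $\by_{i-1}-\cH\tw_{i-1}$. Denoting by $\bm{m}_i$ its deviation from this mean, and using $\cP\by_{i-1}=0$, we get
\begin{align}
\by_i&=(I+\zeta\cL)\by_{i-1}-\zeta\cL\cH\tw_{i-1}+\zeta\cL\bm{m}_i,\label{eq:y}\\
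\bz_i&=D\bz_{i-1}-\mu^2\zeta\cP\cH\cZ\by_{i-1}+\mu\zeta\cP\bm{m}_i,\qquad D=I_M-\mu\zeta G.\label{eq:z}
\end{align}
Fix an inner-product norm $\|\cdot\|_*$ on $\mathbb{Y}$ in which $I+\cL$ has norm $\lambda<1$, and let $V(y)=1+\|y\|_*^2$. Then $\|I+\zeta\cL\|_*\le1-\zeta(1-\lambda)$, and $\|D\|=1-\mu\zeta\nu$ for small $\mu$.

In Lemmas~\ref{le:mom} and~\ref{le:red} and in Appendix~\ref{app:closed}, constants do not depend on $\mu$, $\zeta$ or the initialization, and they depend on the operators only through the assumed bounds.

\begin{lemma}[{\bf Moment bounds}]\label{le:mom}
Under Assumptions~\ref{as:net} and~\ref{as:comp}, for sufficiently small $\mu$ and $\zeta$, we have $\E\,\tq_i\to0$ and, with $p=2$,
\beq
\limsup_{i\to\infty}\E\|\by_i\|^p\le K\zeta^{p/2},\qquad
\limsup_{i\to\infty}\E\big[\|\bz_i\|^p+\|\tw_i\|^p\big]\le K(\mu\zeta)^{p/2}.
\label{eq:mom}
\eeq
If Assumption~\ref{as:reg} also holds and $\bm{q}_0$ is deterministic, the same is true with $p=4$.
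\end{lemma}
\begin{IEEEproof}
Let $\E[\bm{m}|\bm{a}]=0$. In any inner-product norm, expanding the fourth power gives
\[
\E\|\bm{a}+\bm{m}\|^4\le\E\|\bm{a}\|^4+8\,\E[\|\bm{a}\|^2\|\bm{m}\|^2]+3\,\E\|\bm{m}\|^4.
\]
By the Cauchy-Schwarz inequality, $\|\bm{a}+\bm{m}\|_{L^p}^2\le\|\bm{a}\|_{L^p}^2+4\|\bm{m}\|_{L^p}^2$ for $p=4$, and this also holds for $p=2$.

Set $Y_i=(\E\|\by_i\|_*^p)^{2/p}$ and $Z_i=(\E\|\bz_i\|^p)^{2/p}$. The moment assumptions give $\|\bm{m}_i\|_{L^p}^2\le K(1+Y_{i-1}+Z_{i-1})$. Apply the above inequality to \eqref{eq:y} and \eqref{eq:z}. Then use \eqref{eq:coord} and $(a+b)^2\le a^2/(1-\tau)+b^2/\tau$, with $\tau=\zeta(1-\lambda)/2$ and $\tau=\mu\zeta\nu$, respectively. For small $\mu$ and $\zeta$ we obtain
\begin{align}
Y_i&\le(1-c\zeta)Y_{i-1}+K\zeta Z_{i-1}+K\zeta^2,\label{eq:Y}\\
Z_i&\le(1-c\mu\zeta)Z_{i-1}+K\mu^2\zeta Y_{i-1}+K\mu^2\zeta^2.\label{eq:Z}
\end{align}
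With these values of $c$ and $K$, and for small $\mu$, the sum $W_i=Y_i+2KZ_i/(c\mu)$ satisfies
\beq
W_i\le(1-c\mu\zeta/2)W_{i-1}+K'.
\label{eq:W}
\eeq
The limits superior $Y$ and $Z$ are therefore finite. They satisfy $Y\le K(Z+\zeta)$ and $Z\le K\mu(Y+\zeta)$, which gives \eqref{eq:mom}. The squared norms of the means obey \eqref{eq:Y}--\eqref{eq:W} without the constant terms, so the means vanish.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
We proceed in three steps. We first reduce the error correlation matrices to the average compression covariance, and evaluate this average with the reference chain. We then examine the interaction between agents, and finally the limiting distribution.

\subsection{Second Moments --- Eqs.~\eqref{eq:cov} and~\eqref{eq:mse}}
For $y,w\in\R^M$, let
\beq
F_k(y,w)=\mu^{-2}\,\E\,C_k\big(\mu(y+\bn_k(w))\big),\qquad
\bar R_{q,i}=\sum_{k=1}^N\pi_k^2\,\E\,F_k(\by_{k,i},\tw_{k,i}).
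\eeq
Note that $\|F_k(y,w)\|\le K(1+\|y\|^2+\|w\|^2)$.

\begin{lemma}[{\bf Reduction to the compression covariance}]\label{le:red}
Let Assumptions~\ref{as:net} and~\ref{as:comp} hold, with $\mu$ and $\zeta$ sufficiently small. For a symmetric matrix $S$, let $\Sigma_S$ solve $G\Sigma_S+\Sigma_SG=\bar R_s+S$, and let $\varepsilon=\limsup_i\|\bar R_{q,i}-S\|$. Then
\beq
\limsup_{i\to\infty}\big\|\E[\tw_{\ell,i}\tw_{k,i}^\top]-\mu\zeta\Sigma_S\big\|\le K\mu\zeta(\varepsilon+\mu).
\eeq
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:red}.
\end{IEEEproof}

In the rest of this appendix $\zeta$ is fixed, and constants may depend on it. Let $(\bz,\by,\tw)$ follow the invariant law of the ACTC chain. Denote by $\bx$ and $\bm{\xi}$ the next input and output, and by $(\bz^+,\by^+)$ the next state. By scale equivariance, given $\bx$ the output $\bm{\xi}$ is distributed as $\cQ(\bx)$. Let $\chi_t(z)=\exp(\mathrm{j}\,t^\top z/\sqrt{\mu\zeta})$, where $\mathrm{j}^2=-1$.

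\begin{lemma}[{\bf Averaging}]\label{le:avg}
Let Assumptions~\ref{as:net}--\ref{as:exc} hold, and let $\varphi$ be a measurable function with $|\varphi(y,x)|\le K(1+\|y\|^2+\|x\|^2)$. As $\mu\to0$, uniformly for $t$ in bounded sets,
\beq
\E[\chi_t(\bz)\,\varphi(\by,\bx)]=\E\,\chi_t(\bz)\ \E\,\varphi(\by^\star,\bx^\star)+o(1).
\label{eq:avg}
\eeq
Under Assumption~\ref{as:reg}, the remainder at $t=0$ is $O(\mu)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:avg}.
\end{IEEEproof}

By Property~\ref{pr:erg}, the second moments of $\tw_i$ converge to their invariant values for every initialization, and $\bar R_{q,i}\to\sum_k\pi_k^2\E\,C_k(\bx_k)$. Apply Lemma~\ref{le:avg} with $t=0$ to the entries of $C_k(x_k)$. It shows that the choice $S=\bar R_q$ gives $\varepsilon=o(1)$, and $\varepsilon=O(\mu)$ under Assumption~\ref{as:reg}. Lemma~\ref{le:red} now yields \eqref{eq:cov} with either remainder. Taking the trace yields \eqref{eq:mse}.

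\subsection{Agents' Interaction --- Eq.~\eqref{eq:corr}}
We have the identity
\beq
1-\frac{\E\,\tw_\ell^\top\tw_k}{\sqrt{\mathscr{E}_\ell\mathscr{E}_k}}
=\frac{\E\|\tw_\ell-\tw_k\|^2-(\sqrt{\mathscr{E}_\ell}-\sqrt{\mathscr{E}_k})^2}{2\sqrt{\mathscr{E}_\ell\mathscr{E}_k}}.
\eeq
Lemma~\ref{le:red} with $S=\lim_i\bar R_{q,i}$ gives $\mathscr{E}_\ell-\mathscr{E}_k=O(\mu^2)$, so the subtracted square is $O(\mu^3)$. By \eqref{eq:coord} and Lemma~\ref{le:avg}, we have $\E\|\tw_\ell-\tw_k\|^2=\mu^2(\gamma_{\ell k}+o(1))$, with $O(\mu)$ in place of $o(1)$ under Assumption~\ref{as:reg}. Together with \eqref{eq:mse}, this proves \eqref{eq:corr}.

Next, $[\cZ y]_\ell-[\cZ y]_k$ is the value at $q=\cL^{-1}y$ of the map $q\mapsto\sum_j(a_{j\ell}-a_{jk})q_j$. This map vanishes on the vectors $\mathds{1}_N\otimes z$, so it vanishes on $\mathbb{Y}$ if, and only if, the two columns agree. The law of $\by^\star$ dominates Lebesgue measure on a ball of $\mathbb{Y}$ (Appendix~\ref{app:erg}), and the claim on $\gamma_{\ell k}$ follows.

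\subsection{Limiting Distribution --- Eq.~\eqref{eq:clt}}
We derive an equation for the characteristic function $\Gamma(t)=\E\,\chi_t(\bz)$, as done in~\cite{CMM} for stochastic approximation with i.i.d.\ noise. Fix a sequence $\mu\to0$. All estimates are uniform for bounded $t$.

Lemma~\ref{le:avg}, applied to $\varphi=\E[\|\cQ(x)\|^2\mathds{1}\{\|\cQ(x)\|>T\}]$ for each $T$, shows that $\|\bm{\xi}\|^2$ is uniformly integrable. Stationarity gives $\E[\chi_t(\bz)(e^{\mathrm{j}\sqrt{\mu\zeta}\,t^\top\cP\bm{\xi}}-1)]=0$. Dividing by $\mu\zeta$ and using $|e^{\mathrm{j}a}-1-\mathrm{j}a+a^2/2|\le\min\{a^2,|a|^3\}$, we obtain
\beq
\frac{\mathrm{j}}{\sqrt{\mu\zeta}}\,\E[\chi_t(\bz)\,t^\top\cP\bm{\xi}]-\frac12\,\E[\chi_t(\bz)(t^\top\cP\bm{\xi})^2]=\|t\|^2o(1).
\eeq
Given the state, $\cP\bm{\xi}$ has mean $-G\bz-\mu\cP\cH\cZ\by$. The first term is therefore $-t^\top G\nabla\Gamma(t)+O(\sqrt\mu\,\|t\|)$. For the second term, apply \eqref{eq:avg} to the entries of
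\[
\E[\cP\cQ(x)\cQ(x)^\top\cP^\top]=\cP xx^\top\cP^\top+\textstyle\sum_k\pi_k^2C_k(x_k).
\]
Since $\cP\by^\star=0$, the mean of this matrix at $\bx^\star$ is $\bar R_s+\bar R_q=G\Sigma+\Sigma G$. Hence
\beq
t^\top G\nabla\Gamma(t)+(t^\top G\Sigma t)\,\Gamma(t)=\|t\|\,o(1).
\eeq
Along the curve $t_s=e^{-sG}t$, the derivative of $\Gamma(t_s)\exp(t_s^\top\Sigma t_s/2)$ is thus bounded by $e^{-\nu s}o(1)$. Integration over $s\ge0$ gives $\Gamma(t)\to\exp(-t^\top\Sigma t/2)$. Since $\E\|\tw_k-\bz\|^2=O(\mu^2)$, this proves \eqref{eq:clt}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:closed}}\label{app:closed}
Apply Lemma~\ref{le:red} with $S=\sum_k\pi_k^2F_k(0,0)$, for which $\zeta\Tr[\Sigma_S]=\Delta_s+\Delta_Q^0(\mu)$. It remains to bound the contribution of each agent to $\varepsilon$. Write $C(x)=\mu^{-2}C_k(\mu x)$, so that $\|C(x)\|\le\omega_k\|x\|^2$.

In case (ii), $C$ satisfies \eqref{eq:lip} with the same constant. The Cauchy-Schwarz inequality gives
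\[
\|F_k(y,w)-F_k(0,0)\|\le K(\|y\|+\|w\|)(1+\|y\|+\|w\|).
\]
By Lemma~\ref{le:mom}, the contribution is at most $K\sqrt\zeta$.

In case (i), let $\varrho$ and $p_k$ be the densities of $\bu_k$ and $\bv_k$. Then
\beq
F_k(y,w)=\iint C(y+2\alpha_ktu)\,\varrho(u)\,p_k(t+u^\top w)\,du\,dt.
\eeq
Suppose first that $\|y\|,\|w\|\le1$. By \eqref{eq:shift} and $\E\|\bu_k\|^4<\infty$, replacing $p_k(t+u^\top w)$ by $p_k(t)+u^\top w\,p_k'(t)$ changes the integral by at most $K\|w\|^2$. Next, let $g$ be $\varrho(u)$ or $u_m\varrho(u)$, and let $\tau=2\alpha_kt\ne0$. A change of variable and \eqref{eq:shift} give
\begin{align}
\int C(y+\tau u)g(u)\,du&=\int C(\tau u)\,g(u-y/\tau)\,du\nonumber\\
&=\int C(\tau u)g(u)\,du-\frac1\tau\int C(\tau u)\,y^\top\nabla g(u)\,du+O(\|y\|^2).
\end{align}
The remainder is uniform in $\tau$, because the factor $\tau^2$ in the bound on $C(\tau u)$ cancels the one in $\|y/\tau\|^2$. The first two terms are bounded by $K\tau^2$ and $K|\tau|\,\|y\|$. Integrating against $p_k$ and $p_k'$, we find a linear map $\Lambda$, of norm at most $K$, such that
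\beq
\|F_k(y,w)-F_k(0,0)-\Lambda(y,w)\|\le K(\|y\|^2+\|w\|^2).
\eeq
The growth bound on $F_k$ extends this inequality to all $(y,w)$. By Lemma~\ref{le:mom}, the mean of $\Lambda(\by_{k,i},\tw_{k,i})$ vanishes as $i\to\infty$, and the contribution is at most $K\zeta$.\hfill$\blacksquare$

\section{Proof of Property~\ref{pr:erg}}\label{app:erg}
We use Harris' theorem in the following form~\cite[Th.~1.2]{HM}. Let $\sP$ be a Markov kernel, and let $W\ge0$ satisfy $\sP W\le\gamma W+K$ with $\gamma<1$. Suppose that, on each sublevel set of $W$, the measures $\sP(x,\cdot)$ are bounded below by a common nonzero measure. Then $\sP$ has a unique invariant law, this law integrates $W$, and there are $K'$ and $\rho<1$ such that $|\sP^jf-\bar f|\le K'\rho^j(1+W)$ whenever $|f|\le1+W$.

For the ACTC chain, the drift condition is \eqref{eq:W} with $p=2$ and a deterministic initial state. For the reference chain it is \eqref{eq:Y} without the term $Z_{i-1}$, by the same proof. Both Lyapunov functions are positive definite quadratic forms. To verify the other condition, we compare the chains with a random walk whose step law has a convolution power with an absolutely continuous part.

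\subsection{A Lower Bound on the Output Law}
We claim that for each $k$ there are a number $\epsilon_0>0$ and a probability measure $\kappa_k$ with two properties.
\begin{itemize}
\item[P1.] The measure $\kappa_k$ is the law of $\bm{r}\bm{\theta}$, where $\bm{r}$ is a bounded scalar with a density, and $\bm{\theta}$ is an independent bounded vector whose support spans $\R^M$.
\item[P2.] For all $T\ge1$ and $R>0$ there is $c>0$ such that the law of $\bQ_k(y+\bn_k(w))/T$ is at least $c\,\kappa_k$ whenever $\|y\|\le\epsilon_0T$ and $\|w\|\le R$.
\end{itemize}
Write $\bn_k(w)=2\alpha_k\bm{t}\,\bu_k$, where $\bm{t}=\bv_k-\bu_k^\top w$. Given $\bu_k=u$, the density of $\bm{t}$ is bounded away from zero when $t$, $u$ and $w$ range over bounded sets.

{\em Case (a).} Let $r_0$ be the radius of the ball in the assumption, and let $\epsilon_0$ be arbitrary. Choose $\tau$ with $2\alpha_k\tau r_0\ge(1+\epsilon_0)T$. The law of $(\bu_k,\bm{t})$ dominates Lebesgue measure on $\{\|u\|\le r_0\}\times[\tau,\tau+1]$. Hence the law of $(y+\bn_k(w))/T$ dominates the uniform law on the unit ball, uniformly in the permitted $y$ and $w$. A uniform point of the ball is $\bm{r}\bm{s}$, with $\bm{s}$ uniform on the sphere and independent of $\bm{r}$. By scale equivariance, its compressed version is distributed as $\bm{r}\,\bQ_k(\bm{s})$.

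If $a^\top\bQ_k(\bm{s})=0$ almost surely, then unbiasedness gives $a^\top\bm{s}=0$ almost surely, so $a=0$. Thus the support of $\bQ_k(\bm{s})$ spans $\R^M$. This remains true after conditioning $\bQ_k(\bm{s})$ on a sufficiently large ball, and we take $\bm{\theta}$ with this conditional law.

{\em Case (b).} Extend $\beta_j$ to nonzero vectors by $\beta_j(x)=\beta_j(x/\|x\|)$. The matrix $\E[\bQ_k(\bu_k)\bQ_k(\bu_k)^\top]=R_{u,k}+\E\,C_k(\bu_k)$ is nonsingular. Hence the codewords with $\mathbb{P}[\bu_k\ne0,\ \beta_j(\bu_k)>0]>0$ span $\R^M$. Fix one of them, and a compact set $U\not\ni0$ of positive probability on which $\beta_j>0$. By continuity, for a sufficiently small $\epsilon_0<1/2$, the probability $\beta_j(y+su/\|u\|)$ is bounded away from zero for $u\in U$, $\|y\|\le\epsilon_0T$ and $s\ge T/2$.

Given $\bu_k=u\in U$, the variable $2\alpha_k\|u\|\bm{t}$ has a density bounded away from zero on $[T/2,3T]$. On this interval, the map $s\mapsto\big\|y+su/\|u\|\big\|$ is $1$-Lipschitz and its image contains $[T,2T]$. Thus the preimage of a Borel set $E\subset[T,2T]$ has Lebesgue measure at least that of $E$. It follows that the output divided by $T$ dominates the law of $\bm{r}\theta_j$, with $\bm{r}$ uniform on $[1,2]$. Taking $\bm{\theta}$ uniform on the above codewords, and the smallest $\epsilon_0$, proves the claim.

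\subsection{Minorization on Bounded Sets}
By P1, $M$ independent copies of $\bm{\theta}$ are linearly independent with positive probability. Conditionally on such values, the sum of the corresponding copies of $\bm{r}\bm{\theta}$ has a density. Hence, for $\kappa=\kappa_1\otimes\cdots\otimes\kappa_N$, the convolution power $\kappa^{*M}$ is at least $g(x)\,dx$, for some bounded $g\ge0$ with positive integral. The function $g*g$ is continuous and nonzero. Therefore $\kappa^{*2M}$ dominates Lebesgue measure on a ball, say with center $a$ and radius $r_1$.

Let $\kappa$ be supported in the ball of radius $b$ about the origin, and use the smallest $\epsilon_0$ among the agents. We require
\beq
2Mb\,\|\cL\|\,\zeta\le\epsilon_0/2.
\label{eq:zsmall}
\eeq
This is no restriction if all agents are in case (a), where $\epsilon_0$ is arbitrary and $\kappa$ does not depend on it.

Both chains can be written as $\bm{\vartheta}_i=\bm{\vartheta}_{i-1}+\zeta\bm{\xi}_i$ and $\by_i=\cL\bm{\vartheta}_i$, where $\bm{\xi}_i$ is the scaled output. For the ACTC chain $\bm{\vartheta}_i=\tq_i/\mu$, and for the reference chain we start from $\vartheta_0=\cL^{-1}y_0$. Let $\|\vartheta_0\|\le R_0$, and choose $T\ge1$ with $\|\cL\|R_0\le\epsilon_0T/2$ and $R_0\le\zeta Tr_1/2$.

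As long as the outputs have norm at most $bT$, condition \eqref{eq:zsmall} ensures that $\|\by_i\|\le\epsilon_0T$ for $i\le2M$, and $\tw_i$ stays in a bounded set. Applying P2 at each step, we see that the law of $(\bm{\xi}_1,\ldots,\bm{\xi}_{2M})/T$ dominates $\kappa^{\otimes2M}$. Consequently the law of $\bm{\vartheta}_{2M}$ dominates Lebesgue measure on the ball with center $\zeta Ta$ and radius $\zeta Tr_1/2$, uniformly over $\|\vartheta_0\|\le R_0$. Taking the image under $\cL$ gives the same statement for $\by^\star_{2M}$ and a ball of $\mathbb{Y}$.

Harris' theorem thus applies to $\sP^{2M}$ for each chain. The image of its invariant law under $\sP$ is again invariant for $\sP^{2M}$, so this law is the unique invariant law of $\sP$. The drift condition extends the geometric bound from multiples of $2M$ to all $j$. Finally, the invariant law charges some bounded set, so it also dominates Lebesgue measure on a ball.\hfill$\blacksquare$

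\section{Proof of Lemma~\ref{le:red}}\label{app:red}
All $O(\cdot)$ terms in this proof bound limits superior as $i\to\infty$, and rely on Lemma~\ref{le:mom}. Let $X_i=\E[\by_i\bz_i^\top]$. Multiplying \eqref{eq:y} by the transpose of \eqref{eq:z} gives
\beq
X_i=(I+\zeta\cL)X_{i-1}D+O(\mu\zeta^2).
\eeq
Indeed, the terms linear in $\bm{m}_i$ have zero mean. The other omitted terms are bounded by multiples of $\zeta\,\E[\|\tw_{i-1}\|\|\bz_{i-1}\|]$, $\mu^2\zeta\,\E[\|\by_{i-1}\|^2+\|\tw_{i-1}\|^2]$ and $\mu\zeta^2\,\E\|\bm{m}_i\|^2$. The linear part contracts by $1-\zeta(1-\lambda)$ in the operator norm from $\R^M$ to $(\mathbb{Y},\|\cdot\|_*)$. Hence $X_i=O(\mu\zeta)$, which improves on the Cauchy-Schwarz bound by a factor $\sqrt\mu$.

Given the past, the blocks of $\bm{m}_i$ are independent, and the $k$-th block has covariance
\[
4\alpha_k^2\sigma_{v,k}^2R_{u,k}+F_k(\by_{k,i-1},\tw_{k,i-1})
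\]
up to a matrix of norm at most $K\|\tw_{k,i-1}\|^2$. With $\Pi_i=\E[\bz_i\bz_i^\top]$, recursion \eqref{eq:z} and the bound on $X_i$ give
\beq
\Pi_i=D\,\Pi_{i-1}D+\mu^2\zeta^2(\bar R_s+\bar R_{q,i-1})+O(\mu^3\zeta^2).
\eeq
Moreover, $D\Sigma_SD=\Sigma_S-\mu\zeta(\bar R_s+S)+\mu^2\zeta^2G\Sigma_SG$, and $\|\Sigma_S\|\le K(1+\varepsilon)$ since $\bar R_{q,i}=O(1)$. Subtracting,
\beq
\Pi_i-\mu\zeta\Sigma_S=D(\Pi_{i-1}-\mu\zeta\Sigma_S)D+O\big(\mu^2\zeta^2(\varepsilon+\mu)\big).
\eeq
As $\|D\|=1-\mu\zeta\nu$, the left side is $O(\mu\zeta(\varepsilon+\mu))$. Finally, \eqref{eq:coord} and the bound on $X_i$ give $\E[\tw_{\ell,i}\tw_{k,i}^\top]=\Pi_i+O(\mu^2\zeta)$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{le:avg}}\label{app:avg}
Here constants may depend on $\zeta$ and on the test functions, but not on $\mu$. By Property~\ref{pr:erg}, the invariant law has $\E\,\bz=0$ and satisfies the bounds \eqref{eq:mom}; for $p=4$ this follows by truncation and monotone convergence. For $w\in\R^{MN}$, define
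\beq
\sT_w\varphi(y)=\E\,\varphi(y,y+\bn(w)),\qquad
\sP_wh(y)=\E\,h\big(y+\zeta\cL\cQ(y+\bn(w))\big).
\eeq
Then $\sP_0$ is the kernel of the reference chain, and $\E[h(\by^+)|\bz,\by]=\sP_{\tw}h(\by)$. If $|h|\le KV$, then $\sP_wh=\sT_w\varphi_h$, where $\varphi_h(y,x)=\E\,h(y+\zeta\cL\cQ(x))$ has quadratic growth. Lemma~\ref{le:aux} in Appendix~\ref{app:aux} therefore gives
\beq
|(\sT_{\tw}-\sT_0)\varphi(\by)|+|(\sP_{\tw}-\sP_0)h(\by)|\le K\bm{\eta},\qquad
\bm{\eta}\triangleq\epsilon(\tw)V(\by)+\|\tw\|^2,
\label{eq:eta}
\eeq
where $K$ depends on $\varphi$ and $h$ only through their growth bounds. Fix a sequence $\mu\to0$. Since $\E\|\tw\|^2\to0$ and $\E\,V(\by)\le K$, we have $\bm{\eta}\to0$ in probability.

\subsection{Uniform Integrability}
Let $|f|\le1$, and let $\bar f=\E f(\by^\star)$. By stationarity,
\[
\E f(\by)-\E\,\sP_0^nf(\by)=\sum_{j=0}^{n-1}\E\big[(\sP_{\tw}-\sP_0)\sP_0^jf(\by)\big].
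\]
Together with \eqref{eq:geo}, this gives $|\E f(\by)-\bar f|\le n\,\E\min\{2,K\bm{\eta}\}+K\rho^n$. Letting $\mu\to0$ and then $n\to\infty$, we conclude that the law of $\by$ converges to that of $\by^\star$ in total variation.

By \eqref{eq:Y} with $p=2$, there is a constant $K_1$ such that
\beq
\bm{\Phi}\triangleq V(\by)-\sP_{\tw}V(\by)+K_1(1+\|\bz\|^2)\ge c\,\zeta\,V(\by).
\eeq
By \eqref{eq:eta} and the convergence in total variation, $\bm{\Phi}$ converges in distribution to $\bm{\Phi}^\star=V(\by^\star)-\sP_0V(\by^\star)+K_1$. By stationarity of the two chains,
\[
\E\,\bm{\Phi}=K_1(1+\E\|\bz\|^2)\ \longrightarrow\ K_1=\E\,\bm{\Phi}^\star.
\]
Nonnegative variables that converge in distribution, and whose means converge to the finite mean of the limit, are uniformly integrable. Hence $V(\by)$ is uniformly integrable. Since $\epsilon(\cdot)$ is bounded, it follows that $\E\,\bm{\eta}\to0$.

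\subsection{Poisson Equation}
For $|f|\le KV$, let $\widehat f=\sum_{j\ge0}(\sP_0^jf-\bar f)$. By \eqref{eq:geo}, we have $|\widehat f|\le KV$ and $\widehat f-\sP_0\widehat f=f-\bar f$. For a function $\chi$ such that the terms are integrable, the stationarity relation $\E[\chi(\bz)\widehat f(\by)]=\E[\chi(\bz^+)\widehat f(\by^+)]$ gives
\beq
\E\big[\chi(\bz)(f(\by)-\bar f)\big]=\E\big[(\chi(\bz^+)-\chi(\bz))\widehat f(\by^+)\big]+\E\big[\chi(\bz)(\sP_{\tw}-\sP_0)\widehat f(\by)\big].
\label{eq:poi}
\eeq
Take $\chi=\chi_t$ and $f=\sT_0\varphi$, so that $\bar f=\E\,\varphi(\by^\star,\bx^\star)$. The increment of $\chi_t$ is bounded by $\min\{2,\sqrt{\mu\zeta}\,\|t\|\,\|\cP\bm{\xi}\|\}$, which vanishes in probability, while $\widehat f(\by^+)$ is uniformly integrable. Thus the first term on the right is $o(1)$. The second term is at most $K\E\,\bm{\eta}$ in modulus, and so is
\[
\E\big[\chi_t(\bz)(\varphi(\by,\bx)-f(\by))\big]=\E\big[\chi_t(\bz)(\sT_{\tw}-\sT_0)\varphi(\by)\big].
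\]
This proves \eqref{eq:avg}.

\subsection{Remainder under Assumption~\ref{as:reg}}
Now $\epsilon(w)\le K\|w\|$. Use \eqref{eq:poi} with $\chi$ equal to each coordinate of $z$. Since $\E\,\bz=0$, H\"older's inequality and \eqref{eq:mom} with $p=4$ give, for every $|f|\le KV$,
\beq
\|\E[\bz f(\by)]\|\le K\mu\,\E\big[\|\bm{\xi}\|V(\by^+)\big]+K\,\E\big[\|\bz\|\|\tw\|V(\by)+\|\bz\|\|\tw\|^2\big]\le K\mu.
\label{eq:dec}
\eeq
By \eqref{eq:second},
\beq
\E\big[(\sT_{\tw}-\sT_0)\varphi(\by)\big]=\E[\tw^\top b_\varphi(\by)]+O\big(\E[\|\tw\|^2V(\by)]\big)=O(\mu).
\label{eq:rate}
\eeq
In the last step we substituted $\tw=\mathds{1}_N\otimes\bz+\mu\cZ\by$ and applied \eqref{eq:dec} to the entries of $b_\varphi$. Finally, \eqref{eq:poi} with $\chi=1$ and $f=\sT_0\varphi$ gives
\[
\E\,\varphi(\by,\bx)-\E\,\varphi(\by^\star,\bx^\star)=\E\big[(\sT_{\tw}-\sT_0)(\varphi+\varphi_{\widehat f})(\by)\big].
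\]
The right side is $O(\mu)$, by \eqref{eq:rate} applied to $\varphi+\varphi_{\widehat f}$.\hfill$\blacksquare$

\section{Auxiliary Lemma}\label{app:aux}
Let $g$ be twice continuously differentiable, with $\int(1+\|t\|^2)(|g|+\|\nabla g\|+\|\nabla^2g\|)\,dt<\infty$. Then, for all $s$,
\beq
\int(1+\|t\|^2)\,\big|g(t+s)-g(t)-s^\top\nabla g(t)\big|\,dt\le K\|s\|^2.
\label{eq:shift}
\eeq
For $\|s\|\le1$ this follows from Taylor's formula with integral remainder. For $\|s\|>1$ it follows by bounding the three terms separately.

\begin{lemma}[{\bf Smoothing by the measurement noise}]\label{le:aux}
Suppose that the noises $\bv_k$ have densities. There is a bounded function $\epsilon(w)\ge0$, vanishing as $w\to0$, such that every measurable $\varphi$ with $|\varphi(y,x)|\le1+\|y\|^2+\|x\|^2$ satisfies
\beq
|(\sT_w-\sT_0)\varphi(y)|\le\epsilon(w)V(y)+K\|w\|^2.
\label{eq:first}
\eeq
If the densities are smooth, we can take $\epsilon(w)\le K\|w\|$, and there is a vector function $b_\varphi$ with $\|b_\varphi\|\le KV$ such that
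\beq
|(\sT_w-\sT_0)\varphi(y)-w^\top b_\varphi(y)|\le K\|w\|^2V(y).
\label{eq:second}
\eeq
\end{lemma}
\begin{IEEEproof}
Let $p(t)=\prod_kp_k(t_k)$ and $\bm{s}=\textnormal{col}\{\bu_k^\top w_k\}$, so that $\|\bm{s}\|\le\|\bu\|\|w\|$. Conditioning on the regressors gives
\beq
\sT_w\varphi(y)=\E\int\varphi\big(y,\,y+\textnormal{col}\{2\alpha_kt_k\bu_k\}\big)\,p(t+\bm{s})\,dt.
\label{eq:rep}
\eeq
The variable $w$ now appears only in the density, and the factor $\varphi$ is bounded by $KV(y)(1+\|\bu\|^2)(1+\|t\|^2)$. For $\|w\|\le1$, inequality \eqref{eq:first} therefore holds with
\[
\epsilon(w)=K\,\E\Big[(1+\|\bu\|^2)\int(1+\|t\|^2)\,|p(t+\bm{s})-p(t)|\,dt\Big].
\]
The integral is at most $K(1+\|\bu\|^2)$, and it vanishes as $w\to0$ by continuity of translations in weighted $L^1$. Since $\E\|\bu\|^4<\infty$, dominated convergence gives $\epsilon(w)\to0$. For $\|w\|>1$, the bound $|\sT_w\varphi(y)|\le K(V(y)+\|w\|^2)$ lets us take $\epsilon(w)$ constant.

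If the densities are smooth, apply \eqref{eq:shift} to $p$ in \eqref{eq:rep}. The term containing $\bm{s}^\top\nabla p(t)$ is linear in $w$ and defines $b_\varphi$, with $\|b_\varphi\|\le KV$. The remainder is at most $KV(y)\|w\|^2\,\E[(1+\|\bu\|^2)\|\bu\|^2]$. This proves \eqref{eq:second}, which in turn allows the choice $\epsilon(w)=K\min\{\|w\|,1\}$.
\end{IEEEproof}

\end{document}
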